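# Minimax estimation of Cheeger cuts at every smoothness, with dimension-free rates in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cheeger cut of a probability density is the population target of graph-cut clustering. Published convergence rates for it deteriorate quickly with the dimension and are not known to be optimal. We determine the minimax exponent of the excess Cheeger ratio for $s$-Hölder densities on the $d$-dimensional torus, for every $s>0$. The result is unconditional for $d\le7$. For $d\ge8$ it assumes that the optimal cuts have no singular points. There are three regimes. When $s\ge\max(2,d/2-1)$, the exponent is $s/(2s+1)$, that of density estimation in dimension one, and it is also the minimax exponent for the Cheeger constant. For $s\ge2$, our estimator runs in time polynomial in the sample size, with a degree that depends on the model. The method exploits the fact that the problem becomes strongly convex once the coarse averages of the cut are fixed.

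## 1 Introduction

A common way to cluster data is to build a proximity graph and look for a balanced partition that severs few edges (Shi and Malik, 2000). For samples from a density $p$, the continuum version of this problem is to minimize the Cheeger ratio
$$
\Phi_p(E)=\frac{\int_{\partial E}p^\alpha}{\min\big(\int_Ep,\ 1-\int_Ep\big)} .
$$
The exponent $\alpha>0$ reflects the construction of the graph (Narayanan et al., 2006; Maier et al., 2013). A minimizer is a *Cheeger cut*, and the minimum $\Phi_p^*$ is the *Cheeger constant*.

Much is known about consistency. Narayanan and Niyogi (2009) and Arias-Castro et al. (2012) studied optimization over classes of regular cuts. García Trillos et al. (2016) and Müller and Penrose (2020) proved that unrestricted graph cuts converge, without rates. García Trillos et al. (2017) gave error bounds for the perimeter of a fixed set.

Less is known about rates for the optimum. The closest work is that of García Trillos, Murray and Thorpe (2022). For uniform samples on a closed manifold of dimension $d\ge4$, they obtain the rate $n^{-1/(4d+2)}$ for the graph Cheeger constant, up to logarithms. They also give rates for the cuts, and leave optimality open. On a known domain, a better benchmark comes from minimizing the ratio of a density estimate. A sup-norm bound then gives $(\log n/n)^{s/(2s+d)}$ for $s$-Hölder densities. Both rates suffer from the curse of dimensionality, and both procedures require a non-convex optimization. We know of no published minimax lower bound.

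**Contributions.** We address both the statistical and the computational question.

1. **The minimax exponent.** We show that the optimal rate for the excess ratio $\Phi_p(\hat E)-\Phi_p^*$ is $n^{-r}$ up to logarithms, where
$$
r=\min\Big\{\frac{s}{2s+1+(d-1)(1-s/2)_+},\ \frac{2s}{2s+d}\Big\}. \tag{1}
$$
This exponent always exceeds $s/(2s+d)$. It has three regimes.

| Smoothness | Exponent $r$ |
|---|---|
| $s\le2$ and $s(d-3)\le d$ | $2s/(2d+(5-d)s)$ |
| $d\ge7$ and $d/(d-3)\le s\le d/2-1$ | $2s/(2s+d)$ |
| $s\ge\max(2,\ d/2-1)$ | $s/(2s+1)$ |

   In the last regime the rate is exactly $(\log n/n)^{s/(2s+1)}$, for the cut and for the constant. The one exception is $(d,s)=(6,2)$, where a logarithmic gap remains.

2. **A polynomial-time estimator.** For $s\ge2$, the rate is attained by solving polynomially many convex programs and comparing their outputs on held-out data.

## 2 Notations and background

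We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and set
$$
k=d-1,\qquad \sigma=\min(s,1),\qquad \tau=\min(s,2),\qquad \gamma=1-\tau/2,\qquad \beta(v)=\min(v,1-v).
$$
The function $\beta$ is concave and $1$-Lipschitz on $\mathbb R$. For a set $E$ of finite perimeter with $0<|E|<1$ and reduced boundary $\partial^*E$, let
$$
\mathrm{Per}_w(E)=\int_{\partial^*E}w,\qquad \mathrm{Vol}_p(E)=\int_Ep,\qquad \Phi_{w,p}(E)=\frac{\mathrm{Per}_w(E)}{\beta(\mathrm{Vol}_p(E))}.
$$
We write $\mathrm{Per}=\mathrm{Per}_1$ and $\Phi_p=\Phi_{p^\alpha,p}$. A star denotes the minimum over $E$.

The norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the highest ones. Let $\mathcal H(s,L)$ be the set of probability densities with $p\ge1/L$ and $\|p\|_{C^s}\le L$. It is compact for the sup norm. We observe $n$ independent draws from $p$.

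We take $\partial E$ to be the support of the perimeter measure, and call the points of $\partial E\setminus\partial^*E$ *singular*.

**Assumption 1.** The model $\mathcal P$ is a subset of $\mathcal H(s,L)$ that is closed for the sup norm, and the Cheeger cuts of its elements have no singular points.

We do not assume that the cuts are unique or non-degenerate. García Trillos et al. (2022) also exclude singular points in their results on cuts. For $d\le7$ this is no restriction, by the following theorem.

**Theorem 1** (Tamanini, 1982, 1984; see also Maggi, 2012, Part III). *Call $E$ almost minimal with constants $(C_0,t_0)$ if*
$$
\mathrm{Per}(E;B)\le\mathrm{Per}(F;B)+C_0t^{d-1+\sigma}
$$
*whenever $B$ is a ball of radius $t\le t_0$ and $E\triangle F\Subset B$.*

*(a) If $E$ is almost minimal, then $\partial^*E$ is a $C^{1,\sigma/2}$ hypersurface. If $d\le7$, there are no singular points.*

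*(b) Let $E_j$ be almost minimal with common constants, and let $E_j\to E$ in $L^1$, where $E$ has no singular points. Then $E_j$ has no singular points for large $j$. As local graphs, $\partial E_j\to\partial E$ in $C^1$, with bounded $C^{1,\sigma/2}$ norms.*

We represent cuts as graphs. A *chart* consists of:

- an open set $G$ with smooth boundary $\Sigma$, and a smooth triangulation of $\Sigma$;
- a smooth embedding $\Psi:\Sigma\times[-2,2]\to\mathbb T^d$ such that $\Psi(x,0)=x$, and $\Psi(x,z)\in G$ exactly when $z<0$;
- a constant $\Lambda>0$.

On $\Sigma$, the symbols $dx$, $\nabla$ and the $L^2$ norm $\|\cdot\|$ refer to the flat metric of the simplices. Let $U$ be the convex set of Lipschitz functions $u:\Sigma\to[-1,1]$ with $|\nabla u|\le\Lambda$. For $u\in U$, let $E_u$ coincide with $\Psi(\{z<u(x)\})$ inside the image of $\Psi$, and with $G$ outside it.

**Proposition 2.** *If $d\le7$, then $\mathcal H(s,L)$ satisfies Assumption 1. In any dimension, under Assumption 1, there are finitely many charts with the following property. Every Cheeger cut of every $p\in\mathcal P$ equals $E_u$ in one of them, where $|u|\le1/2$, $|\nabla u|\le\Lambda/2$, and $\nabla u$ is $\sigma/2$-Hölder with constant $\Lambda$ on each simplex.*

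The proof is in Appendix A. We fix these charts. The constants $c,C$ and those hidden in $\lesssim$ may depend on the charts and on $d,s,\alpha,L$, but not on $p$ or $n$.

Let $\jmath=|\det D\Psi|$. In the coordinates $(x,z)$, the observations that fall in the chart have sub-probability density $q=(p\circ\Psi)\jmath$. This function is bounded above and below, and is uniformly $C^s$ in $z$. The weighted perimeter and volume of $E_u$ are
$$
P(u)=\int_\Sigma q(x,u)^\alpha A(x,u,\nabla u)\,dx,\qquad V(u)=\mathrm{Vol}_p(G)+\int_\Sigma\int_0^{u(x)}q(x,z)\,dz\,dx,
$$
where $A(x,z,\xi)=\jmath^{1-\alpha}|D\Psi^{-\top}(-\xi,1)|$ is known and is smooth over each closed simplex.

The Hessian of $A$ in $\xi$ is uniformly positive definite for $|\xi|\le\Lambda$. Indeed, the Hessian of the Euclidean norm degenerates only in the radial direction, and a nonzero vector $(\xi',0)$ is never parallel to $(-\xi,1)$. There is also a known $\beta_1>0$ with $\beta(V(u))\ge\beta_1$ on $U$, because $E_u$ contains the layer $z<-1$ and misses the layer $z>1$.

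## 3 Minimax rates at every smoothness

The functional $P$ is strongly convex in $\nabla u$. Its non-convexity comes only from its dependence on the height $u$. If the averages of $u$ on small cells are fixed, the Poincaré inequality lets the first effect dominate. We therefore enumerate the possible averages and solve a convex problem for each choice. When $s\ge2$, a bounded number of cells suffices.

Several ingredients have precedents. Reducing a variational problem to finitely many non-convex modes is classical (Amann, 1979), and Chodosh et al. (2023) use such a reduction for isoperimetric stability. Arora et al. (2010) enumerate low-frequency modes to partition graphs. Playing strong convexity in a gradient norm against a linear error term is the mechanism behind fast rates for transport maps (Hütter and Rigollet, 2021; Muzellec et al., 2021).

Define two bandwidths,
$$
h=\Big(\frac{\log n}{n}\Big)^{\frac1{2s+1+k\gamma}},\qquad h_0=\Big(\frac{\log n}{n}\Big)^{\frac1{2s+d}} .
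$$
Let $\mathcal D_i$ be nested, shape-regular refinements of the triangulation, with $\asymp2^{ik}$ cells of diameter $\asymp2^{-i}$. Let $\Pi_i$ be the operator that averages over these cells. The Poincaré inequality reads
$$
\|\psi-\Pi_i\psi\|\lesssim2^{-i}\|\nabla\psi\|. \tag{2}
$$
Let $U_n$ consist of the elements of $U$ that are affine on each cell of a refinement of mesh $\asymp n^{-2/\sigma}$. Choose $i_0$ with $c_0h^\gamma/2<2^{-i_0}\le c_0h^\gamma$, where $c_0$ is a small constant. A *slice* is a convex set of the form
$$
S_y=\Big\{u\in U_n:\ \Big|\frac1{|Q|}\int_Qu-y_Q\Big|\le\frac1n\ \text{ for all }Q\in\mathcal D_{i_0}\Big\},\qquad y_Q\in n^{-1}\mathbb Z\cap[-1,1].
$$

Write $F=q^\alpha A$ and $F_\xi=\nabla_\xi F$. Set $F_z=\partial_zF$ if $s>1$, and $F_z=0$ if $s\le1$. With all coefficients evaluated at $(x,u,\nabla u)$, define
$$
P'_u(\psi)=\int_\Sigma(F_z\psi+F_\xi\cdot\nabla\psi),\qquad V'_u(\psi)=\int_\Sigma q\psi .
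$$
Let $\lambda_{\max}$ bound $\Phi_p^*$ on $\mathcal P$. For $\lambda\in[0,\lambda_{\max}]$, define
$$
J(u)=P(u)-\lambda\beta(V(u)),\qquad M_u(v)=P(u)+P'_u(v-u)-\lambda\beta\big(V(u)+V'_u(v-u)\big).
$$
The model $M_u$ is convex, and $M_u(u)=J(u)$.

**Lemma 3.** *If $c_0$ is small enough, there are constants $c_1,C_1>0$ such that, for all $u,v$ in a common slice,*
$$
c_1\|\nabla(v-u)\|^2-C_1h^s\ \le\ J(v)-M_u(v)\ \le\ C_1\|\nabla(v-u)\|^2+C_1h^s. \tag{3}
$$

The proof is in Appendix A. We can now state the upper bound.

**Theorem 4.** *Under Assumption 1, there are estimators $\hat E$ and $\hat\Phi^*$ such that, for $n$ large enough,*
$$
\sup_{p\in\mathcal P}\ \mathbb E\Big[\Phi_p(\hat E)-\Phi_p^*+|\hat\Phi^*-\Phi_p^*|\Big]\le C\Big(\frac{\log n}{n}\Big)^r,
$$
*with $r$ given by (1). If $d\ge6$ and $s=d/(d-3)$, the right-hand side carries an extra factor $\log^2n$.*

**Proof.** Let $\rho_n=h^s+h_0^{2s}$, with the second term multiplied by $\log^2n$ when $s(d-3)=d$. For $d=4,5$, that term is negligible even with this factor. It therefore suffices to bound the risk by $C\rho_n$. We split the sample into three equal parts and use them as follows.

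1. The first part gives a pilot estimate of the density.
2. The second drives a descent method in every slice. We show that one of the runs ends near the optimal value.
3. The third selects among the outputs of the runs.

**The pilot.** Take a kernel density estimator with bandwidth $h_0$ and a smooth, compactly supported kernel of sufficiently high order. Clip its values to $[1/L,L]$, and keep its unclipped gradient. In each chart, this gives estimates $\tilde q$ of $q$ and $\tilde q'$ of $\partial_zq$, with $\tilde q\asymp1$ and
$$
\mathbb E\|\tilde q-q\|_\infty^2\lesssim h_0^{2s},\qquad \mathbb E\|\tilde q'-\partial_zq\|_\infty^2\lesssim h_0^{2s-2}\quad(s>1). \tag{4}
$$
These are the usual sup-norm bounds, which follow from Taylor's formula and Bernstein's inequality on a fine grid (Giné and Nickl, 2016, Section 5.1).

We also fix a smooth univariate kernel $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $K_b=b^{-1}K(\cdot/b)$ and let $K_b'$ be its derivative. Convolving in $z$ only, we have for $|z|\le1$ and $b\le1$
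$$
|K_b*q-q|\lesssim b^s,\qquad |K_b'*q-\partial_zq|\lesssim b^{s-1}\quad(s>1). \tag{5}
$$
For $u\in U_n$, define the known bounded function
$$
a_u(x)=\alpha\,\tilde q(x,u)^{\alpha-1}A(x,u,\nabla u).
$$
Observations outside the chart contribute zero to all sums over points $(x_j,z_j)$.

**Estimating the model.** The delicate term in $M_u$ is the normal derivative $\partial_zq$ along the surface. We estimate each of its tangential scales with a different normal bandwidth. This gives the following result, proved in Appendix A.

**Proposition 5.** *Take a batch of $m\asymp n/\log n$ observations, independent of the pair formed by the pilot and $u\in U_n$. One can compute linear forms $\hat P',\hat V'$ and a number $\hat V$ with the following property. Let $\hat M_u$ be obtained by substituting them for $P_u',V_u',V(u)$ in $M_u$. Then*
$$
|\hat M_u(v)-M_u(v)|\le\|\nabla(v-u)\|^2+e \tag{6}
$$
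*for all $v$ in a slice containing $u$, where $e$ does not depend on $v$ and $\mathbb Ee\lesssim\rho_n$.*

**Descent in a slice.** Set
$$
R=C_1+1,\qquad \theta=\min\Big(1,\frac{c_1}{R+1}\Big),\qquad T=\lceil\theta^{-1}\log n\rceil,
$$
and divide the second part of the sample into $T$ batches. We perform one run for each chart, each nonempty slice $S$, and each $\lambda\in n^{-1}\mathbb Z\cap[0,\lambda_{\max}]$.

A run starts from any $u_0\in S$. At step $t$ it uses a new batch to form $\hat M_{u_t}$. It then takes for $u_{t+1}$ a solution, up to an error $1/n$ in value, of the convex program
$$
\min_{v\in S}\ \hat M_{u_t}(v)+R\|\nabla(v-u_t)\|^2. \tag{7}
$$
The unknown additive constant $P(u_t)$ does not affect this program. The iteration is an inexact version of the gradient method for a maximum of smooth functions (Nesterov, 2004, Section 2.3).

We analyze a single run. Let $E_{u^*}$ be a Cheeger cut, represented as in Proposition 2, and let $u^\circ$ be the piecewise affine interpolant of $u^*$. Then
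$$
\|u^\circ-u^*\|_\infty\lesssim n^{-2/\sigma},\qquad \|\nabla(u^\circ-u^*)\|_\infty\lesssim1/n,
$$
so $u^\circ\in U_n$ for large $n$. Choose $S$ by rounding the averages of $u^\circ$ to the nearest grid points. Choose $\lambda$ with $\Phi_p^*-1/n\le\lambda\le\Phi_p^*$. We call this the *good run*. For it, $J\ge0$ on $U$ and $J(u^\circ)\lesssim1/n$.

By the upper bound in (3), by (6), and by the definition of $u_{t+1}$, every $v\in S$ satisfies
$$
\begin{aligned}
J(u_{t+1})&\le\hat M_{u_t}(u_{t+1})+R\|\nabla(u_{t+1}-u_t)\|^2+C_1h^s+e_t\\
&\le M_{u_t}(v)+(R+1)\|\nabla(v-u_t)\|^2+C_1h^s+2e_t+1/n .
\end{aligned}
$$
Take $v=u_t+\theta(u^\circ-u_t)$ and put $D=\|\nabla(u^\circ-u_t)\|$. Convexity of $M_{u_t}$ and the lower bound in (3) give
$$
M_{u_t}(v)\le(1-\theta)J(u_t)+\theta\big(J(u^\circ)-c_1D^2+C_1h^s\big).
$$
Since $(R+1)\theta^2\le c_1\theta$, the terms in $D^2$ have a nonpositive sum. Hence
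$$
\mathbb EJ(u_{t+1})\le(1-\theta)\,\mathbb EJ(u_t)+C\rho_n .
$$
As $J$ is bounded on $U$ and $(1-\theta)^T\le1/n$, we get $\mathbb EJ(u_T)\lesssim\rho_n$. Finally,
$$
\Phi_p(E_{u_T})-\Phi_p^*\le\Phi_p(E_{u_T})-\lambda\le J(u_T)/\beta_1 .
$$
The list $\mathcal L$ of the outputs of all runs therefore satisfies
$$
\mathbb E\min_{u\in\mathcal L}\Phi_p(E_u)-\Phi_p^*\lesssim\rho_n. \tag{8}
$$

**Selecting a cut.** Counting the runs gives
$$
\log(2|\mathcal L|)\lesssim h^{-k\gamma}\log n=nh^{2s+1}=:H .
$$
Let $n'\asymp n$ be the size of the third part of the sample. For $u\in\mathcal L$, let $\check V(u)$ be the fraction of this part that lies in $E_u$, and let
$$
\check P(u)=(1-\alpha)\int_\Sigma\tilde q(x,u)^\alpha A(x,u,\nabla u)\,dx+\frac1{n'}\sum_ja_u(x_j)K_h\big(u(x_j)-z_j\big).
$$
This is a first-order correction of the pilot, as is customary for integral functionals (Birgé and Massart, 1995).

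Condition on the first two parts. By (5) and Taylor's formula, the mean of $\check P(u)$ is
$$
\int_\Sigma\big[\tilde q^\alpha+\alpha\tilde q^{\alpha-1}(K_h*q-\tilde q)\big]A=P(u)+O\big(h^s+\|\tilde q-q\|_\infty^2\big).
$$
Each summand is bounded by $C/h$ and has variance at most $C/h$. By Bernstein's inequality and a union bound, the expected largest deviation from the mean over $\mathcal L$ is at most
$$
C\Big(\sqrt{\frac H{nh}}+\frac H{nh}\Big)\lesssim h^s .
$$
Similarly, $\mathbb E\max_{\mathcal L}|\check V-V|\lesssim\sqrt{H/n}\le h^s$. Put $\check\Phi=\check P/\max(\beta(\check V),\beta_1)$. Using (4), we obtain
$$
\mathbb E\max_{u\in\mathcal L}|\check\Phi(u)-\Phi_p(E_u)|\lesssim\rho_n. \tag{9}
$$
Let $\hat u$ minimize $\check\Phi$ on $\mathcal L$, and set $\hat E=E_{\hat u}$ and $\hat\Phi^*=\check\Phi(\hat u)$. Both losses are at most
$$
\min_{u\in\mathcal L}\Phi_p(E_u)-\Phi_p^*+2\max_{u\in\mathcal L}|\check\Phi(u)-\Phi_p(E_u)|,
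$$
so (8) and (9) conclude the proof. ∎

The exponent cannot be improved, even near a fixed density with two well-separated clusters.

**Theorem 6.** *There are a smooth density $p_0$ and a constant $L_0$, depending only on $d,s,\alpha$, such that the following holds for $L\ge L_0$ and all small enough $\delta>0$. The class*
$$
\mathcal P_\delta=\{p\in\mathcal H(s,L):\|p-p_0\|_\infty\le\delta\}
$$
*satisfies Assumption 1. For $n$ large enough,*
$$
\inf_{\hat E}\sup_{p\in\mathcal P_\delta}\mathbb E\big[\Phi_p(\hat E)-\Phi_p^*\big]\gtrsim n^{-r}+\Big(\frac{\log n}n\Big)^{\frac s{2s+1}},
$$
$$
\inf_{\hat\Phi^*}\sup_{p\in\mathcal P_\delta}\mathbb E|\hat\Phi^*-\Phi_p^*|\gtrsim\Big(\frac{\log n}n\Big)^{\frac s{2s+1}} .
$$

The proof is in Appendix B. No regularity is required of the estimated set $\hat E$.

**Discussion and remarks.**

**Remark 7.** Each regime has its own obstruction. At high smoothness, the difficulty is to choose among parallel surfaces of almost equal weight, which is a one-dimensional problem. At low smoothness, this choice can be made separately on many patches. In the middle regime, the loss comes from small ripples of the optimal surface, driven by variations of $p$ that are too fine to estimate.

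**Remark 8.** Suppose that $\Phi_p(E)-\Phi_p^*\ge\kappa\inf_{E^*}|E\triangle E^*|^2$ for all $E$, where $E^*$ ranges over the Cheeger cuts. Theorem 4 then bounds the expected misclassified volume by $C\sqrt{\rho_n/\kappa}$. We do not claim that this bound is optimal.

**Remark 9.** Two statistical questions remain open. For $d\ge8$, the lower bound applies to all of $\mathcal H(s,L)$, but our upper bound does not cover singular cuts. For the Cheeger *constant*, our exponents match only when $s\ge\max(2,d/2-1)$. Note also that the estimator uses the domain and the model as inputs, which graph cuts do not.

## 4 Algorithm and running time

We count arithmetic operations on real numbers. The fixed functions that define the method are evaluated at unit cost. These are powers, the kernels, $\Psi$, $\Psi^{-1}$ with a test for its domain, $\jmath$, $A$, and their first derivatives.

**Proposition 10.** *If $s\ge2$, estimators satisfying Theorem 4 can be computed with $n^{O(1)}$ operations.*

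**Proof.** Here $\gamma=0$, so $\mathcal D_{i_0}$ has a bounded number of cells. There are thus $n^{O(1)}$ runs, each with $O(\log n)$ steps.

Represent $v\in U_n$ by its $n^{O(1)}$ nodal values, which lie in $[-1,1]$. A slice is described by $n^{O(1)}$ linear and convex quadratic constraints. The objective in (7) is a convex quadratic plus a maximum of two affine functions, with coefficients bounded by $n^{O(1)}$.

In the good run, $u^\circ$ satisfies the height and slope constraints with a constant margin, and the average constraints with margin $1/(2n)$. Its slice therefore contains a ball of radius $n^{-O(1)}$. The ellipsoid method then finds a feasible $1/n$-optimal point of (7) within a polynomial budget (Grötschel et al., 1988). We give every run this budget and discard those that find no feasible point. This affects neither (8) nor (9).

The coefficients of $\hat M_u$, given in Appendix A.3, and the values $\check P(u)$ involve finite sums and integrals. On each cell of the finest mesh, the integrands are Lipschitz with constants $n^{O(1)}$. Quadrature computes them to any prescribed inverse polynomial accuracy in polynomial time. The resulting errors are absorbed in (6) and (9). ∎

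This is a guarantee for a fixed model. The degree of the polynomial depends on the model. The charts form a finite object that does not depend on $n$, but we obtain them by compactness and give no bound on their number. For $s<2$, the number of slices is superpolynomial.

## A Additional proofs

### A.1 Proof of Proposition 2

We first prove a stability result in which $w$ need not be a power of $p$. This freedom is used in Appendix B.

**Lemma 11.** *Fix $L'$. Let $\mathcal W$ be the set of pairs $(w,p)$ such that $p$ is a probability density, $w,p\ge1/L'$, and both have $C^\sigma$ norm at most $L'$.*

*(a) The constants $\Phi^*_{w,p}$ are uniformly bounded. There is $\beta_0>0$ such that, if $\beta(\mathrm{Vol}_p(E))\le\beta_0$ for one pair in $\mathcal W$, then $\Phi_{w',p'}(E)\ge\Phi^*_{w',p'}+1$ for all pairs in $\mathcal W$.*

*(b) Minimizers exist and are almost minimal with common constants.*

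*(c) If $(w_j,p_j)\to(w,p)$ uniformly in $\mathcal W$ and $E_j$ minimizes $\Phi_{w_j,p_j}$, then a subsequence of $(E_j)$ converges in $L^1$ to a minimizer of $\Phi_{w,p}$.*

**Proof.** A half torus gives the uniform bound. The isoperimetric inequality on $\mathbb T^d$ gives $\Phi_{w,p}(E)\gtrsim\beta(|E|)^{-1/d}$. Since $\beta(|E|)\asymp\beta(\mathrm{Vol}_p(E))$, part (a) follows.

A minimizing sequence thus has bounded perimeters, and volumes bounded away from $0$ and $1$. By compactness in $BV$ and lower semicontinuity, a subsequence converges to a minimizer. This also proves (c): the ratio $\Phi_{w_j,p_j}/\Phi_{w,p}$ tends to one uniformly, so $(E_j)$ is a minimizing sequence for the limit.

Let $E$ be a minimizer, and let $E\triangle F\Subset B$, where $B$ has small radius $t$. We have $\mathrm{Per}_w(E)=\Phi^*\beta(\mathrm{Vol}_p(E))$ and $\mathrm{Per}_w(F)\ge\Phi^*\beta(\mathrm{Vol}_p(F))$. Hence
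$$
\mathrm{Per}_w(E;B)\le\mathrm{Per}_w(F;B)+Ct^d. \tag{10}
$$
Applying this to $F=E\setminus B$ in the doubled ball gives $\mathrm{Per}(E;B)\lesssim t^{d-1}$. To check almost minimality, we may assume $\mathrm{Per}(F;B)\le\mathrm{Per}(E;B)$. Replacing $w$ in (10) by its value at the center of $B$ then costs $O(t^{d-1+\sigma})$. This proves (b). ∎

The first claim of Proposition 2 follows from Lemma 11(b) and Theorem 1(a). For the second, let $\mathcal K$ be the set of all Cheeger cuts of elements of $\mathcal P$. It is compact in $L^1$, by Lemma 11(c) and compactness of $\mathcal P$.

Fix $E\in\mathcal K$. Its boundary is a compact $C^1$ hypersurface. Choose a smooth vector field that points strictly outward along $\partial E$, scaled so that its flow embeds $\partial E\times[-3,3]$. Mollifying a defining function of $E$ gives a smooth set $G$ whose boundary $\Sigma$ is arbitrarily $C^1$-close to $\partial E$. Let $\Psi$ be the flow started from $\Sigma$, and triangulate $\Sigma$. Then $\partial E$ is a graph over $\Sigma$ of height at most $1/4$.

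For $\Lambda$ large enough, all elements of $\mathcal K$ within $L^1$ distance $1/\Lambda$ of $E$ have the required representation in this chart. Otherwise, counterexamples with $\Lambda\to\infty$ would contradict Theorem 1(b). Finitely many such neighborhoods cover $\mathcal K$. ∎

### A.2 Proof of Lemma 3

Fix $x$ and omit it from the notation. Let $|z|,|z+t|\le1$ and $|\xi|,|\xi+\xi'|\le\Lambda$. Uniform convexity of $A$ gives
$$
F(z+t,\xi+\xi')-F(z+t,\xi)-F_\xi(z+t,\xi)\cdot\xi'\asymp|\xi'|^2 .
$$
The smoothness of $q$ gives
$$
|F_\xi(z+t,\xi)-F_\xi(z,\xi)|\lesssim|t|^\sigma,\qquad |F(z+t,\xi)-F(z,\xi)-F_z(z,\xi)t|\lesssim|t|^\tau .
$$
The second bound also holds for $s\le1$, where $F_z=0$ and $\tau=s$.

We apply Young's inequality to $|t|^\sigma|\xi'|$ and use $2\sigma\ge\tau$. With $\psi=v-u$, integration yields
$$
c\|\nabla\psi\|^2-C\int|\psi|^\tau\le P(v)-P(u)-P'_u(\psi)\le C\|\nabla\psi\|^2+C\int|\psi|^\tau .
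$$
Since $1+\sigma\ge\tau$, we also have $|V(v)-V(u)-V_u'(\psi)|\lesssim\int|\psi|^\tau$. As $\beta$ is Lipschitz, $J(v)-M_u(v)$ obeys the same two-sided bound. None of these constants depends on $c_0$.

It remains to bound $\int|\psi|^\tau$. For all real $t$,
$$
|t|^\tau\le h^s+h^{-2\gamma}t^2 .
$$
This is trivial for $s\ge2$. For $s<2$ it follows by distinguishing $|t|\le h$ from $|t|>h$.

In a slice, $|\Pi_{i_0}\psi|\le2/n$. By (2),
$$
\|\psi\|\lesssim c_0h^\gamma\|\nabla\psi\|+1/n. \tag{11}
$$
Since $h^{-2\gamma}n^{-2}\le h^s$, we obtain $\int|\psi|^\tau\lesssim h^s+c_0^2\|\nabla\psi\|^2$. Taking $c_0$ small gives (3). ∎

### A.3 Proof of Proposition 5

Let $\psi=v-u$. Take for $\hat V$ the fraction of the batch that lies in $E_u$, so that $\mathbb E|\hat V-V(u)|\lesssim m^{-1/2}\lesssim h^s$.

In $P'_u$ and $V'_u$, replace every undifferentiated occurrence of $q$ by $\tilde q$. By (11), this changes their values at $\psi$ by at most
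$$
C\|\tilde q-q\|_\infty\|\nabla\psi\|+C/n .
$$
If $s\le1$, this defines $\hat P'$ and $\hat V'$. If $s>1$, one unknown term remains in $P'_u$, namely $\int f\psi$ with the bounded function
$$
f(x)=a_u(x)\,\partial_zq(x,u(x)).
$$

Choose $i_1$ with $2^{-i_1}\asymp h_0$. Since $\gamma<1$, we have $h_0=o(h^\gamma)$, so $i_1>i_0$ for large $n$. For $i_0\le i\le i_1$, put
$$
b_i=(2^{ik}/m)^{1/(2s+1)},\qquad\text{so that}\qquad b_{i_0}\asymp h,\quad b_{i_1}\asymp h_0 .
$$
For $i_0<i\le i_1$, let $\Delta_i=\Pi_i-\Pi_{i-1}$. This is an orthogonal projection of rank $O(2^{ik})$. Let $\mathcal B_i$ be an orthonormal basis of its range, and set
$$
\hat f_i=\sum_{\varphi\in\mathcal B_i}\Big(\frac1m\sum_ja_u(x_j)\,K'_{b_i}\big(u(x_j)-z_j\big)\,\varphi(x_j)\Big)\varphi .
$$

Condition on $u$ and the pilot. Each coefficient has variance $O(m^{-1}b_i^{-3})$, because $q$ and $a_u$ are bounded and $\|\varphi\|=1$. The mean of $\hat f_i$ is $\Delta_i[a_u\,(K_{b_i}'*q)(\cdot,u)]$. By (5),
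$$
\mathbb E\|\hat f_i-\Delta_if\|^2\lesssim\frac{2^{ik}}{mb_i^3}+b_i^{2s-2}\lesssim b_i^{2s-2}. \tag{12}
$$

Let $\tilde f=a_u\,\tilde q'(\cdot,u)$. We complete the definition of $\hat P'$ by replacing $f$ with
$$
\hat f=\sum_{i_0<i\le i_1}\hat f_i+(I-\Pi_{i_1})\tilde f .
$$
Orthogonality gives
$$
\langle\hat f-f,\psi\rangle=-\langle f,\Pi_{i_0}\psi\rangle+\sum_{i_0<i\le i_1}\langle\hat f_i-\Delta_if,\Delta_i\psi\rangle+\langle\tilde f-f,(I-\Pi_{i_1})\psi\rangle .
$$
The first term is $O(1/n)$. For the others we use (2), which also gives $\|\Delta_i\psi\|\lesssim2^{-i}\|\nabla\psi\|$. Altogether,
$$
|\hat M_u(v)-M_u(v)|\le e_1\|\nabla\psi\|+e_2,
$$
where $\mathbb Ee_2\lesssim h^s$ and
$$
e_1\lesssim\|\tilde q-q\|_\infty+h_0\|\tilde q'-\partial_zq\|_\infty+\sum_{i_0<i\le i_1}2^{-i}\|\hat f_i-\Delta_if\| .
$$
Only the first term is present when $s\le1$. By (4), (12) and Minkowski's inequality,
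$$
(\mathbb Ee_1^2)^{1/2}\lesssim h_0^s+\sum_{i_0<i\le i_1}2^{-i}b_i^{s-1}.
$$

The summands form a geometric sequence of ratio $2^{k(s-1)/(2s+1)-1}$. This ratio equals one exactly when $s(d-3)=d$. The value at $i_0$ is of order $h^{\gamma+s-1}\le h^{s/2}$, and the value at $i_1$ is of order $h_0^s$. The sum is therefore $O(h^{s/2}+h_0^s)$ when the ratio differs from one, and $O(h_0^s\log n)$ otherwise.

Thus $\mathbb Ee_1^2\lesssim\rho_n$, and (6) holds with $e=e_1^2+e_2$. ∎

## B Proof of Theorem 6

In this appendix, points of $\mathbb T^d$ are written $(x,z)\in\mathbb T^k\times\mathbb T$, and $h$ is a free parameter. The information bounds are those of the methods of Assouad, Fano and Le Cam (Tsybakov, 2009, Chapter 2).

### B.1 A density with two flat valleys

Let $Z=[-\frac18,\frac18]\cup[\frac38,\frac58]$. Fix a smooth density $q_1$ on $\mathbb T$, of period $1/2$, that vanishes exactly on $Z$. Choose open intervals $I_+$ and $I_-$, compactly contained in the two components of $\{q_1>0\}$, each of $q_1$-mass $0.45$. We call $\mathbb T^k\times I_\pm$ the *cores*. For $0<\eta\le1/20$, set
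$$
p_0(x,z)=\eta+(1-\eta)q_1(z).
$$
Along each vertical circle, each of $I_\pm$ has $p_0$-mass above $0.42$, and the rest has mass at most $0.15$.

**Lemma 12.** *For $\eta$ small enough, the Cheeger cuts of $p_0$ are exactly the slabs $\mathbb T^k\times(t,t+\frac12)$ with $t\in Z$.*

**Proof.** These slabs have ratio $4\eta^\alpha$. Let $E$ be any competitor. On each core, let $\iota\in\{0,1\}$ be the majority value of $1_E$. Call $x$ *bad* if
$$
\int_{I_+\cup I_-}|1_E(x,z)-\iota|\,p_0\,dz>\tfrac14,
$$
and let $\varepsilon$ be the measure of the bad set. The relative isoperimetric inequality in the cores and Markov's inequality give $\varepsilon\lesssim\mathrm{Per}(E;\text{cores})$. On the cores, $p_0$ is bounded below independently of $\eta$. For small $\eta$, it follows that
$$
\mathrm{Per}_{p_0^\alpha}(E)\ge\eta^\alpha\,\mathrm{Per}(E)+c_2\varepsilon,
$$
with $c_2$ independent of $\eta$. We require $5\eta^\alpha<c_2$.

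Let $N(x)$ be the number of essential boundary points of the section $E_x\subset\mathbb T$. It is at least two unless $E_x$ is null or of full measure. With $\nu$ the unit normal, slicing gives
$$
\mathrm{Per}(E)\ge\int_{\partial^*E}|\nu_z|=\int N(x)\,dx .
$$

Suppose first that the two majority values agree. Passing to the complement, we may assume that they are zero. If $x$ is not bad, then $E_x$ has $p_0$-mass at most $0.4$, so $N(x)$ is at least five times this mass. Hence $\mathrm{Per}(E)\ge5(\mathrm{Vol}_{p_0}(E)-\varepsilon)$, and $\Phi_{p_0}(E)\ge5\eta^\alpha$.

Suppose now that they differ. Then $N(x)\ge2$ whenever $x$ is not bad, so
$$
\mathrm{Per}_{p_0^\alpha}(E)\ge2\eta^\alpha+(c_2-2\eta^\alpha)\varepsilon .
$$
Since $\beta\le1/2$, this gives $\Phi_{p_0}(E)\ge4\eta^\alpha$.

Equality forces $\varepsilon=0$, $\mathrm{Vol}_{p_0}(E)=1/2$, $\mathrm{Per}(E)=\int_{\partial^*E}|\nu_z|=2$, and $p_0=\eta$ almost everywhere on $\partial^*E$. The normal is then vertical, so $1_E$ does not depend on $x$. Thus $E$ is one of the stated slabs. ∎

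We fix such an $\eta$. By Lemma 11 and Theorem 1(b), the Cheeger cuts of densities in $\mathcal H(s,L)$ that are close enough to $p_0$ have no singular points. So $\mathcal P_\delta$ satisfies Assumption 1 for small $\delta$.

### B.2 Reduction to the posterior mean

Call a smooth function $g$ *admissible* if it is supported in $\{|z|<1/16\}$, with $\|g\|_{C^s}\le1$ and $\|g\|_\infty\le\delta_0$. Here $\delta_0\le1/2$ is a small constant. Fix a smooth density $\chi_*$ supported in a core, and define
$$
p_g=p_0(1+g)^{1/\alpha}-\mu_g\chi_*,\qquad \mu_g=\int p_0\big((1+g)^{1/\alpha}-1\big).
$$
For $\delta_0$ small, these densities lie in a fixed class $\mathcal H(s,L_0)$. The weight $p_g^\alpha$ equals $\eta^\alpha(1+g)$ on $\mathbb T^k\times Z$ and is at least $\eta^\alpha$ elsewhere. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$
\mathrm{KL}(p_g,p_{g'})\lesssim\|g-g'\|_{L^2}^2. \tag{13}
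$$
In the constructions below $\|g\|_\infty\to0$, so $p_g\in\mathcal P_\delta$ for large $n$.

Define the least area of a graph in the perturbed valley,
$$
\mathcal A(g)=\inf\Big\{\int_{\mathbb T^k}(1+g(x,u))\sqrt{1+|\nabla u|^2}\,dx:\ |u|\le\tfrac1{16},\ |\nabla u|\le1\Big\}.
$$

**Lemma 13.** *Let $(\bar w,\bar p,\bar g)$ be a convex combination of triples $(p_g^\alpha,p_g,g)$ with $g$ admissible. If $\delta_0$ is small enough, then*
$$
\Phi^*_{\bar w,\bar p}=2\eta^\alpha\big(1+\mathcal A(\bar g)\big).
$$

**Proof.** The pair $(\bar w,\bar p)$ lies in a fixed class $\mathcal W$ and is within $O(\delta_0)$ of $(p_0^\alpha,p_0)$. By Lemmas 11 and 12 and Theorem 1(b), its minimizers are $C^1$-close to slabs. Each is therefore bounded by two graphs of slope at most one, lying in $\{|z|<1/4\}$ and $\{|z-1/2|<1/4\}$.

The second graph has weighted area at least $\eta^\alpha$. The first has weighted area at least $\eta^\alpha\mathcal A(\bar g)$, since $\bar w\ge\eta^\alpha(1+\bar g)$ and truncating $u$ at $\pm1/16$ does not increase the integral defining $\mathcal A$. As $\beta\le1/2$, this proves the lower bound.

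Conversely, let $u$ compete in $\mathcal A(\bar g)$. For $|t|\le1/8$, the set $\{u(x)<z<1/2+t\}$ has $p_0$-volume $1/2+\eta(t-\int u)$. For small $\delta_0$, some such $t$ gives $\bar p$-volume exactly $1/2$. The upper boundary of this set has weighted area $\eta^\alpha$, which proves the upper bound. ∎

**Lemma 14.** *Let $g$ follow a finitely supported prior on admissible functions, and let $\bar g$ be its posterior mean given $n$ draws from $p_g$. Suppose that, for some $0<\Delta\le1$,*
$$
\mathcal A(g)\le1-\Delta\ \text{ almost surely},\qquad \mathbb P\big(\mathcal A(\bar g)\ge1-\Delta/2\big)\ge\tfrac12 .
$$
*Then every estimator satisfies $\mathbb E[\Phi_{p_g}(\hat E)-\Phi^*_{p_g}]\gtrsim\Delta$.*

**Proof.** Put $\lambda=2\eta^\alpha(2-\Delta)$. By Lemma 13, $\Phi^*_{p_g}\le\lambda$. Let $\bar w$ and $\bar p$ be the posterior means of $p_g^\alpha$ and $p_g$. Condition on a sample for which $\mathcal A(\bar g)\ge1-\Delta/2$, so that $\Phi^*_{\bar w,\bar p}\ge\lambda+\eta^\alpha\Delta$.

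If $\beta(\mathrm{Vol}_{\bar p}(\hat E))\le\beta_0$, the loss is at least one for every $g$, by Lemma 11(a). Otherwise we use $\beta\le1$ to write
$$
\Phi_{p_g}(\hat E)-\Phi^*_{p_g}\ge\mathrm{Per}_{p_g^\alpha}(\hat E)-\lambda\,\beta(\mathrm{Vol}_{p_g}(\hat E)).
$$
Perimeter and volume are linear in their weights, and $\beta$ is concave. By Jensen's inequality, the posterior expected loss is at least
$$
\mathrm{Per}_{\bar w}(\hat E)-\lambda\,\beta(\mathrm{Vol}_{\bar p}(\hat E))\ge(\Phi^*_{\bar w,\bar p}-\lambda)\beta_0\ge\eta^\alpha\beta_0\Delta .
$$
The loss is nonnegative on the remaining samples. ∎

From now on, $\zeta$ is a smooth odd function supported in $(-1,1)$, with $|\zeta|\le1$ and $\zeta(z)=z$ on $[-\frac12,\frac12]$. The constant $\kappa>0$ will be chosen small, and the other constants do not depend on it.

### B.3 Independent patches

Let $1/\ell$ be an integer, and let $h\to0$ satisfy
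$$
h\le\ell,\qquad h^{s-2}\ell^2\le1,\qquad n\ell^kh^{2s+1}\le1. \tag{14}
$$
We show that the minimax excess ratio is at least of order $h^{2s-2}\ell^2$.

Fix a nonzero $\chi^0\in C_c^\infty((0,1)^k)$ such that $\chi=\partial_1\chi^0$ satisfies $|\chi|\le1$. Divide $\mathbb T^k$ into cubes $Q$ of side $\ell$ with corners $x_Q$. Put $\chi_Q=\chi((\cdot-x_Q)/\ell)$, and define $\chi^0_Q$ likewise. With independent uniform signs $\omega_Q$, let
$$
g(x,z)=\kappa h^s\,\zeta(z/h)\sum_Q\omega_Q\chi_Q(x).
$$
Since $h\le\ell$, this function is admissible for small $\kappa$.

**The gain when the signs are known.** Take $u=-th\sum_Q\omega_Q\chi_Q$ with $0\le t\le1/2$. Then $g(x,u)=-\kappa h^st\sum_Q\chi_Q^2\le0$, so the integral defining $\mathcal A(g)$ is at most
$$
1+\tfrac12t^2h^2\ell^{-2}\|\nabla\chi\|^2-\kappa h^st\|\chi\|^2 .
$$
Choose $t=\kappa h^{s-2}\ell^2\|\chi\|^2/\|\nabla\chi\|^2$. For small $\kappa$, (14) ensures that $t\le1/2$ and $|\nabla u|\le1$. We obtain $\mathcal A(g)\le1-\Delta$ with
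$$
\Delta=\frac{\|\chi\|^4}{2\|\nabla\chi\|^2}\,\kappa^2h^{2s-2}\ell^2 .
$$

**The gain for the posterior mean.** Let $\bar\omega_Q$ be the posterior mean of $\omega_Q$, and set
$$
\Gamma(x,z)=\kappa h^s\ell\,\zeta(z/h)\sum_Q\bar\omega_Q\chi^0_Q(x),\qquad\text{so that}\qquad\partial_1\Gamma=\bar g .
$$
For any competitor $u$, the derivative of $x\mapsto\Gamma(x,u(x))$ in $x_1$ has integral zero. Hence
$$
\int\bar g(x,u)=-\int\partial_z\Gamma(x,u)\,\partial_1u .
$$
Since $|\bar g|\le1/2$ and $|\nabla u|\le1$, we have $(1+\bar g)\sqrt{1+|\nabla u|^2}\ge1+\bar g+|\nabla u|^2/6$. Above $Q$, we also have $|\partial_z\Gamma|\lesssim\kappa h^{s-1}\ell|\bar\omega_Q|$. Young's inequality now gives
$$
\mathcal A(\bar g)\ge1-C\Delta\,\ell^k\sum_Q\bar\omega_Q^2 .
$$

The quantity $\mathbb E|\bar\omega_Q|$ is the total variation distance between the laws of the sample given $\omega_Q=1$ and given $\omega_Q=-1$. By convexity, Pinsker's inequality, (13) and (14),
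$$
\mathbb E\bar\omega_Q^2\le\mathbb E|\bar\omega_Q|\lesssim\kappa\,(n\ell^kh^{2s+1})^{1/2}\le\kappa .
$$
For small $\kappa$, Markov's inequality verifies the second hypothesis of Lemma 14. This proves the bound $h^{2s-2}\ell^2$.

**Two choices of scales.** Taking $h=\ell=1/\lceil n^{1/(2s+d)}\rceil$ gives the lower bound $n^{-2s/(2s+d)}$. When $s<2$, taking $h=n^{-1/(2s+1+k\gamma)}$ and $\ell=1/\lceil h^{-\gamma}\rceil$ gives $n^{-s/(2s+1+k\gamma)}$. Both choices satisfy (14) for large $n$.

### B.4 Parallel layers

Let $h=(\log n/n)^{1/(2s+1)}$. Choose $N\asymp1/h$ heights $z_j\in(-\frac1{32},\frac1{32})$ at mutual distance at least $2h$, and let
$$
g_j(x,z)=\kappa h^s\zeta\big((z-z_j)/h\big).
$$
Give $j$ the uniform prior. The constant competitor $u=z_j-h/2$ shows that $\mathcal A(g_j)\le1-\Delta$ with $\Delta=\kappa h^s/2$.

Let $\pi_j$ be the posterior probabilities. The supports of the $g_j$ are disjoint, so $\mathcal A(\bar g)\ge1-\kappa h^s\max_j\pi_j$. The expectation of $\max_j\pi_j$ is the best achievable probability of identifying $j$. Fano's inequality and (13) give
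$$
\mathbb E\max_j\pi_j\le\frac{C\kappa^2\log n+\log2}{\log N}\le\frac18
$$
for small $\kappa$ and large $n$. Thus $\max_j\pi_j\le1/4$ with probability at least $1/2$, and Lemma 14 gives the lower bound $(\log n/n)^{s/(2s+1)}$. Together with Appendix B.3, this proves the first inequality of Theorem 6.

For the Cheeger constant, Lemma 13 gives $\Phi^*_{p_0}-\Phi^*_{p_{g_j}}\ge2\eta^\alpha\Delta$ for every $j$. Put
$$
a_{ij}=\int\frac{(p_{g_i}-p_0)(p_{g_j}-p_0)}{p_0}.
$$
Then $a_{jj}\lesssim\kappa^2h^{2s+1}$. Since $\zeta$ is odd, the linear term in $\mu_{g_j}$ vanishes, so $|\mu_{g_j}|\lesssim h^{2s+1}$. For $i\ne j$, the two perturbations overlap only in the core, and therefore $|a_{ij}|\lesssim h^{4s+2}=o(1/n)$.

The $\chi^2$ divergence of the mixture $N^{-1}\sum_jp_{g_j}^{\otimes n}$ from $p_0^{\otimes n}$ equals
$$
\frac1{N^2}\sum_{i,j}(1+a_{ij})^n-1\le\frac{n^{C\kappa^2}}N+o(1),
$$
which tends to zero for small $\kappa$. No test can then distinguish $p_0$ from this mixture, so every estimator of $\Phi_p^*$ has maximal risk at least of order $\Delta$. This proves the second inequality. ∎
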